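\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bsp}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\he}{\widehat{\epsilon}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sech}{sech}

\title[Nonconvergence of the training of infinitely deep ResNets]{Nonconvergence of the training of infinitely deep residual networks via a Volterra equation}
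\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gradient flow with weight decay converges for every finite neural network with analytic activation and squared loss.
For the continuous-depth, mean-field limit of a residual network, convergence is known when the weight decay makes the potential of each neuron strongly convex.
We prove that convergence fails for the standard $\tanh$ block with squared loss, for arbitrarily small weight decay and in every dimension.
The residual scale is arbitrary if the block has no inner bias, and sufficiently large otherwise.
For every data distribution supported in a certain open ball, there is a bounded training trajectory whose predictions have no limit.
Its initial law has full support in almost every layer and is exactly Gaussian outside a prescribed small fraction of the layers.
The proof uses a mechanism specific to continuous depth.
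The layer at which neurons bifurcate from zero moves with the state of the network, so the width profile acts on the reduced gradient through a Volterra operator.
Inverting this operator, we realize every nonempty compact subset of the real line as the set of critical networks with a given width profile.
\end{abstract}

\maketitle

\section{Introduction}

Does the training of a deep residual network (ResNet) settle down?
At finite depth and width it does: with an analytic activation, squared loss and weight decay, the objective is analytic and coercive, so every gradient trajectory converges by \L{}ojasiewicz's theorem \cite{Loj}.
Much of the theory of large ResNets, however, concerns their limit of infinite depth and width, the mean-field neural ODE \cite{Lu,Ding,BPV,Chizat}.
In that setting convergence is a hypothesis of the global optimality theorems \cite{Lu,Ding}, as it is for shallow networks \cite{CB,PPP}.

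Isobe \cite{Isobe} proved convergence for analytic mean-field neural ODEs with fixed weight decay under a parameter-Hessian condition, which makes the potential seen by each neuron strongly convex.
For the usual block $u\tanh(w\cdot x+b)+c$, the neuron $(u,w,b)=0$ is always stationary, so strong convexity forces all neurons to vanish in the limit.
The regime in which such a network learns anything beyond a bias was therefore left open.
Isobe also gave a nonconvergent example, but its vector field does not depend on the state, its loss is nonconvex, and both are built around an exact identity among the roots of a cubic.
One could thus hope that convergence holds for the networks used in practice, at least for generic data.

We show that this hope is false.
For the $\tanh$ block and the squared loss, nonconvergent trajectories exist for all data distributions supported in an open ball, whatever the number of samples.
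No coincidence in the activation, the loss or the data is needed, because continuous depth supplies enough freedom to create the required degeneracy exactly.

\subsection{Model and training dynamics}

Fix $d\ge1$, a residual scale $\alpha>0$, a weight decay $\epsilon>0$, and $\kappa\in\{0,1\}$, which indicates whether the block has an inner bias.
Set
\[
 v(x,\theta)=\alpha\bigl(u\tanh(w\cdot x+\kappa b)+c\bigr),\qquad \theta=(u,w,b,c)\in\R^{3d+1}.
\]
We call $\xi=(u,w,b)$ the \emph{neuron} and $c$ the output bias.
A network is a family $\eta=(\eta_t)_{t\in I}\in L^2(I;\mathcal P_2(\R^{3d+1}))$ of parameter laws indexed by the depth $t\in I=[0,1]$.
Let $(x,y)$ be an input--label pair with compactly supported law $\mu_0$ on $\R^d\times\R^d$, and let $\E$ denote expectation over this pair.
The features and the objective are
\begin{gather*}
 \partial_tX_t=\int v(X_t,\theta)\dd\eta_t(\theta),\qquad X_0=x,\\
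 J(\eta)=\frac12\E|X_1-y|^2+\frac\epsilon2\int_0^1\!\!\int|\theta|^2\dd\eta_t(\theta)\dd t .
\end{gather*}
We normalize the costate by
\[
 \partial_tp_t=-\int D_xv(X_t,\theta)^\top p_t\dd\eta_t(\theta),\qquad p_1=\frac\alpha\epsilon(y-X_1),
\]
and call $Z_t=(X_t,p_t)$ the \emph{state}.
The functional derivative of $J$ is then $\epsilon U(\theta;Z_t)$, where
\[
 U(\theta;Z)=\tfrac12|\theta|^2-\E\bigl[p\cdot\bigl(u\tanh(w\cdot X+\kappa b)+c\bigr)\bigr].
\]
Training is the layerwise Wasserstein gradient flow of $J$.
We write it along characteristics: $\eta_t(\tau)=\Law\Theta_t(\tau)$, where
\begin{equation}\label{eq:flow}
 \partial_\tau\Theta_t(\tau)=-\epsilon\nabla_\theta U\bigl(\Theta_t(\tau);Z_t(\tau)\bigr)
\end{equation}
and $Z(\tau)$ is the state of $\eta(\tau)$.
A network is a \emph{critical point} if $\nabla_\theta U(\theta;Z_t)=0$ for $\mathrm d\eta_t\dd t$-a.e.\ $(t,\theta)$.

\subsection{Main results and assumptions}

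Our initial parameters are drawn from a reference law and multiplied by a scalar.

\begin{assumption}[Reference law]\label{ass}
The random vector $N\in\R^{3d+1}$ has a density, and $\exp(k|N|)$ is integrable for every $k>0$.
\end{assumption}

Gaussian and uniform initializations qualify.
With $\omega$ uniform on $I$ and independent of $N$, we consider
\begin{equation}\label{eq:init}
 \Theta_t(0)=\psi(t,\omega)N,\qquad \psi\in C^\infty(I^2;[0,2]).
\end{equation}

\begin{theorem}[Nonconvergence of training]\label{thm:main}
Let $d\ge1$ and $\delta\in(0,1/4)$.
There exist $\alpha_0,\epsilon_0>0$ with the following property.
Suppose that $\alpha\ge\kappa\alpha_0$, that $0<\epsilon\le\epsilon_0\alpha^2$, and that Assumption~\ref{ass} holds.
Then there is an open ball $\mathcal U\subset\R^d\times\R^d$ such that, for every $\mu_0$ supported in $\mathcal U$, some initial datum \eqref{eq:init} satisfies the following.
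\begin{enumerate}
\item $\psi(t,\cdot)\equiv1$ for $t\le1-2\delta$, and $\psi(t,\cdot)\not\equiv0$ for a.e.\ $t\in I$.
\item The trajectory is bounded: $|\Theta_t(\tau)|\le C(1+|N|)$ for all $t$ and $\tau$.
\item The predictions $X_1(\tau)$ do not converge in $L^2(\mu_0)$ as $\tau\to\infty$. In particular, $\eta(\tau)$ does not converge in $L^2(I;\mathcal P_2(\R^{3d+1}))$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\kappa=0$, one may take $\alpha=1$.
If $N$ is Gaussian, the initial law is exactly Gaussian for $t\le1-2\delta$ and has full support for a.e.\ $t$.
If $N$ is bounded, the initial law has bounded support and is Lipschitz in depth for $W_2$, so it satisfies the hypothesis on initial data in \cite{Isobe}.
For $d=1$ and one sample, the limit points of $X_1(\tau)$ fill an interval, so the training loss $\frac12|X_1(\tau)-y|^2$ has no limit either.
\end{remark}

The key step is a statement about the landscape.
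A neuron that starts at $\xi=0$ stays there, so the fraction $m(t)$ of nonzero neurons is conserved by training.
It is the relative width of the layer $t$.
We say that a critical point has \emph{width profile} $m\colon I\to[0,1]$ if, for a.e.\ $t$, the mass $\eta_t(\{\xi\ne0\})$ equals $m(t)$ when $\xi=0$ is a strict saddle of $U(\cdot\,;Z_t)$, and equals $0$ otherwise.
For the data considered here, these are the possible limits of training (Proposition~\ref{prop:limit}).

\begin{theorem}[Arbitrary critical sets]\label{thm:sets}
In Theorem~\ref{thm:main}, one can choose $\mathcal U$ and a level $E$, larger than the objective of every initial datum \eqref{eq:init}, so that the following holds.
For every $\mu_0$ supported in $\mathcal U$ and every nonempty compact $K\subset\R$, there is a piecewise Lipschitz $m\colon I\to(0,1]$ such that
\[
 \bigl\{X_1^\eta : \eta\text{ is a critical point with width profile $m$ and }J(\eta)\le E\bigr\}\subset L^2(\mu_0)
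\]
is homeomorphic to $K$.
\end{theorem}

One may take for $K$ an interval or a Cantor set.
By contrast, the critical set of a finite analytic network has locally finitely many components.

\subsection{Proof strategy: a Volterra equation for the width}

Critical points with width profile $m$ solve a two-point boundary value problem in depth.
We reduce it to a scalar equation $G(s)=0$ and call $G$ the reduced gradient.
Along each solution there is a layer $t^*(s)$ at which the zero neuron undergoes a pitchfork bifurcation, and this layer moves with $s$.
Just past it, the effect of a neuron grows like $(t-t^*(s))_+$.
Hence $G$ contains a term of the form $\int m(t)(t-t^*(s))_+\dd t$, and $G''(s)$ contains the point value $m(t^*(s))$.
To leading order, prescribing $G$ on an interval therefore amounts to a Volterra equation of the second kind for $m$.
Its solvability survives perturbations of the data.
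This gives Theorem~\ref{thm:sets}, and in particular a profile for which $G$ vanishes on an interval.

Withholding a few neurons from suitable layers tilts this flat valley to either side.
We initialize infinitely many such groups at smaller and smaller scales.
They leave the origin one after another, and each departure reverses the tilt.

\subsection{Related work}

\paragraph{\emph{Convergence of mean-field neural ODEs.}}
Besides \cite{Isobe}, convergence has been proved for small initial risk \cite{BPV}, with an extension to transformers in \cite{BHFP}, and for strong entropic regularization \cite{JSS}.
Daudin and Delarue \cite{DD} obtain a local Polyak--\L{}ojasiewicz inequality for generic data in the entropic model.
Theorem~\ref{thm:main} shows that, without entropy, genericity of the data does not give convergence from all initial laws.
Chizat \cite{Chizat} derives the model as the large-depth limit of ResNets of any width.

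\paragraph{\emph{Nonlocal gradient flows.}}
The idea of driving a flow back and forth along a curve of equilibria, by releasing small masses from an unstable state, is due to Park and Pego \cite{PP}.
We use it in Section~\ref{sec:nonconv}.
Their examples, and the one derived from them in \cite[Section 6]{Isobe}, need a nonlinearity that violates the nondegeneracy condition of Andrews and Ball \cite{AB}.
For the cubic nonlinearity the mean must also vanish exactly, since otherwise solutions converge \cite{BS}.
What is new here is the construction of a curve of equilibria for a given, standard nonlinearity and for an open set of data.

\subsection{Organization of the paper}
Section~\ref{sec:frame} records the basic estimates, and Section~\ref{sec:limit} identifies the possible limits of training.
Section~\ref{sec:reduce} constructs the reduced gradient.
Section~\ref{sec:volterra} solves the Volterra equation and proves both theorems.
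Section~\ref{sec:scope} discusses their scope, and Appendix~\ref{app} proves well-posedness.

\section{Framework and well-posedness}\label{sec:frame}

\paragraph{\emph{Notation.}}
We realize every data distribution on one fixed atomless probability space, so that states belong to a fixed Banach space $\Bsp$ of bounded $\R^{2d}$-valued random variables.
Its norm $\|\cdot\|$ is the essential supremum.
Deterministic elements of $\Bsp$ are called \emph{constant states}.
We write $\tX=(X,\kappa)$ and $\tw=(w,b)$.
The ball $\mathcal U$ has center $(x_0,y_0)$ and radius $\rho\le1$, both chosen in Section~\ref{sec:reduce}.

\begin{lemma}[Well-posedness and stability]\label{lem:wp}
For every initial datum \eqref{eq:init}, equation \eqref{eq:flow} has a unique global solution, and
\begin{equation}\label{eq:energy}
 \frac{\mathrm d}{\mathrm d\tau}J(\eta(\tau))=-\int_0^1\!\!\int|\partial_\tau\Theta_t|^2\dd\mathbb P\dd t,
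\end{equation}
where $\mathbb P$ is the law of $(\omega,N)$.
The following hold with constants independent of $\psi$, $\rho$ and $\mu_0$.
\begin{enumerate}
\item $|\Theta_t(\tau)|\le C(1+|N|)$, and $Z_t(\tau)$ is a bounded Lipschitz function of $(\tau,t,x,y)$.
\item The states for two data $\psi,\psi'$ satisfy $\sup_{\tau\le T,\,t\in I}\|Z_t(\tau)-Z'_t(\tau)\|\le C_T\|\psi-\psi'\|_\infty$.
\item Along these trajectories, and at all critical points with $J\le E$,
\[
 \|Z_t\|\le C_E,\qquad\|Z_t-\E Z_t\|\le C_E\,\rho .
\]
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app}.

When $\kappa=0$, the substitution $(x,y,\theta)\mapsto(kx,ky,\theta/k)$ replaces $(\alpha,\epsilon)$ by $(k^2\alpha,k^4\epsilon)$ and rescales the training time.
It preserves $\epsilon/\alpha^2$ and Assumption~\ref{ass}.
We may therefore assume $\alpha\ge\alpha_0$ for both values of $\kappa$.

\section{Critical neurons and limits of training}\label{sec:limit}

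The state satisfies $\partial_tZ_t=\alpha\int\bigl((c,0)+F_\xi(Z_t)\bigr)\dd\eta_t$, where
\[
 F_\xi(Z)=\bigl(u\tanh(\tw\cdot\tX),\ -(p\cdot u)\sech^2(\tw\cdot\tX)\,w\bigr)
\]
is even in $\xi$.
The variables $\xi$ and $c$ are decoupled in $U$, and the only critical output bias is $c=\E p$.
Set
\[
 F_0(Z)=(\E p,0),\qquad B(Z)=\E[p\tX^\top],\qquad\lambda(Z)=\|B(Z)\|_{\mathrm{op}}^2-1 .
\]
The Hessian of $U$ in $\xi$ at $\xi=0$ is $\left(\begin{smallmatrix}\mathrm{Id}&-B\\-B^\top&\mathrm{Id}\end{smallmatrix}\right)$, so the origin is a strict saddle exactly when $\lambda>0$.

At a constant state, $\lambda=Q-1$ with $Q=|p|^2|\tX|^2$.
The critical neurons are then
\begin{equation}\label{eq:z}
 u=p\tanh z,\qquad\tw=|p|^2\tanh z\sech^2z\;\tX,\qquad\text{where }z=Q\tanh z\sech^2z .
\end{equation}
As a function of $z^2$, the quotient $\tanh z\sech^2z/z$ is analytic and decreases from $1$ to $0$ with negative derivative.
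So \eqref{eq:z} has a positive root $z=z(Q)$ exactly when $Q>1$, and this root is unique.
Put $z(Q)=0$ for $Q\le1$.
The function $z^2/(Q-1)$ extends analytically from $Q>1$ across $Q=1$, with a positive value there.
Moreover $z=O(\log Q)$ at infinity, and away from $Q=1$ all derivatives of $z$ with respect to $\log Q$ are bounded.

\begin{lemma}[Pitchfork structure]\label{lem:neuron}
On a neighborhood of the constant states in $\Bsp$, the critical neurons are $0$ if $\lambda(Z)\le0$, and $0$ and one pair $\pm\xi^*(Z)$ if $\lambda(Z)>0$.
Moreover $F_{\xi^*(Z)}(Z)=\lambda(Z)F_1(Z)$, where $\lambda$ and $F_1$ are smooth near $\{\lambda\ge0\}$.
All singular values of $B$ except the largest are at most $1/2$.
\end{lemma}

\begin{proof}
We work near a constant state $Z^\circ$.
The last assertion holds because $B(Z^\circ)$ has rank at most one.
Write $\Delta=\tX-\E\tX$.
A neuron is critical if and only if
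\begin{equation}\label{eq:crit}
 u=\E[p\tanh(z+\tw\cdot\Delta)],\qquad\tw=\E[(p\cdot u)\sech^2(z+\tw\cdot\Delta)\tX]
\end{equation}
with $z=\tw\cdot\E\tX$.
In particular, critical neurons are bounded in terms of $\|Z\|$.
Regard $z$ as a free parameter in a large bounded interval.
For small $\|\Delta\|$, substituting for $u$ makes \eqref{eq:crit} a contraction in $\tw$.
Its solution $\xi(z,Z)$ is analytic, and odd in $z$.
Thus $\tw(z,Z)\cdot\E\tX=z\,\mathcal K(z^2,Z)$ with $\mathcal K$ analytic, and the nonzero critical neurons correspond to the positive roots of $\mathcal K(\cdot,Z)=1$.
At constant states, $\mathcal K=Q\tanh z\sech^2z/z$.

If $Q(Z^\circ)<1$, there is no such root for $Z$ near $Z^\circ$, and $\lambda<0$.
If $Q(Z^\circ)\ge1$, then $\mathcal K(\cdot,Z)$ has negative derivative.
Allowing slightly negative arguments, it has a unique root $Y(Z)$, which is analytic in $Z$.
For $Q(Z^\circ)>1$ both $Y$ and $\lambda$ are positive.

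Let $Q(Z^\circ)=1$.
Then $Y(Z)=0$ if and only if the linearized system $u=B\tw$, $\tw=B^\top u$ has a nonzero solution, that is, if and only if $\lambda(Z)=0$.
The function $\lambda$ is analytic because the top singular value is simple.
Both $Y$ and $\lambda$ have positive derivative at $Z^\circ$ in the direction $(0,p)$, so $Y/\lambda$ is analytic and positive.
Finally, $F_{\xi(z,Z)}(Z)$ is even in $z$ and vanishes at $z=0$, so it is $z^2$ times an analytic function of $(z^2,Z)$.
\end{proof}

By Lemma~\ref{lem:wp}(3), Lemma~\ref{lem:neuron} applies to all relevant states once $\rho$ is small, as we now assume.
The states of critical points with width profile $m$ and $J\le E$ then solve
\begin{equation}\label{eq:bvp}
 \partial_tZ=\alpha\bigl(F_0(Z)+m(t)\lambda_+(Z)F_1(Z)\bigr),\qquad X_0=x,\qquad X_1+\frac\epsilon\alpha p_1=y,
\end{equation}
where $\lambda_+=\max\{\lambda,0\}$.
Conversely, a solution of \eqref{eq:bvp} defines a critical point with width profile $m$.
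The vector field in \eqref{eq:bvp} is Lipschitz near any compact set of constant states.

\begin{proposition}[Identification of the limit]\label{prop:limit}
Consider an initial datum \eqref{eq:init}, and let $m(t)$ be the measure of $\{\omega:\psi(t,\omega)>0\}$.
If $X_1(\tau)$ converges in $L^2(\mu_0)$, then $Z(\tau)$ converges uniformly to the state of a critical point with width profile $m$ and $J\le J(\eta(0))$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:wp} and the Arzel\`a--Ascoli theorem, $Z(\tau)$ approaches its compact set $\mathcal L\subset C(I;\Bsp)$ of limit points.
Let $D(t)$ be the diameter of $\{Z_t:Z\in\mathcal L\}$.
The hypothesis gives $D(1)=0$.
For a.e.\ $(t,\omega,N)$, the function $\partial_\tau\Theta_t$ is Lipschitz in $\tau$, and it is square integrable by \eqref{eq:energy}.
Hence
\begin{equation}\label{eq:grad0}
 \nabla_\theta U(\Theta_t(\tau);Z_t(\tau))\to0\qquad\text{almost everywhere.}
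\end{equation}

\textbf{Step 1 (nonzero neurons avoid an unstable origin).}
Fix $Z\in\mathcal L$ and a layer $t$ at which \eqref{eq:grad0} holds almost surely.
Suppose that $\lambda(Z_t)>C_1D(t)$, with $C_1$ a large constant.
We claim that almost every neuron with $\psi(t,\omega)>0$ eventually stays away from $0$.

The matrix $H=D_\xi^2U(0;Z_t)$ has one negative eigenvalue, $1-\|B(Z_t)\|_{\mathrm{op}}$, and all the others are at least $1/2$.
Let $\sigma$ be the smallest modulus of an eigenvalue, so that $\sigma\ge\lambda(Z_t)/C$.
We have $\limsup_\tau\|Z_t(\tau)-Z_t\|\le D(t)$.
If $C_1$ is large, there are therefore a closed ball $V$ around $0$ and a time $T$ such that
\[
 \|D_\xi^2U(\xi;Z_t(\tau))-H\|_{\mathrm{op}}\le\sigma/4\qquad(\xi\in V,\ \tau\ge T).
\]
Then $|\nabla_\xi U|\ge\frac34\sigma|\xi|$ on $V$.
By \eqref{eq:grad0}, almost every neuron either tends to $0$ or eventually stays outside $V$.

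We exclude the first alternative by the usual cone argument.
Take two solutions that remain in $V$ after a time $T'\ge T$.
Split their difference as $(\Delta_1,\Delta_2)$ along the unstable eigenvector of $H$ and its orthogonal complement.
Then
\[
 \partial_\tau\bigl(|\Delta_1|^2-|\Delta_2|^2\bigr)\ge\epsilon\sigma\bigl(|\Delta_1|^2+|\Delta_2|^2\bigr).
\]
Since the difference stays bounded, we cannot have $\Delta_2(T')=0\ne\Delta_1(T')$.
So the closed set of positions at time $T'$ of such solutions meets each line in the unstable direction at most once, and it is Lebesgue null.
Given the path $Z_t(\cdot)$, the map $\xi(0)\mapsto\xi(T')$ is a diffeomorphism, and $\xi(0)$ has a density on the event $\{\psi>0\}$.
A union over integers $T'$ proves the claim.

\textbf{Step 2 (backward uniqueness in depth).}
Let $Z(\tau_n)\to Z\in\mathcal L$.
By \eqref{eq:grad0}, the output biases tend to $\E p_t$ along $\tau_n$, and the neurons approach the critical set of $U(\cdot\,;Z_t)$.
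If $\lambda(Z_t)>C_1D(t)$, Step 1 and dominated convergence give
\[
 \int F_\xi(Z_t(\tau_n))\dd\eta_t(\tau_n)\to m(t)\lambda_+(Z_t)F_1(Z_t).
\]
In the remaining layers the two sides differ asymptotically by at most $C\lambda_+(Z_t)\le CD(t)$.
Thus every $Z\in\mathcal L$ satisfies the differential equation in \eqref{eq:bvp} up to an error $CD(t)$.
Subtracting the integrated equations of two limit points yields $D(t)\le C\int_t^1D$, so $D\equiv0$.
Hence $\mathcal L$ consists of one solution of \eqref{eq:bvp}.
By Step 1 and dominated convergence, the objective of the corresponding critical point is $\lim J(\eta(\tau))$.
\end{proof}

\section{Reduction to a scalar equation}\label{sec:reduce}

\subsection{The data and the width profiles}

Fix a unit vector $e\in\R^d$.
Let $\beta\in(0,\delta/2]$ be a small universal multiple of $\delta$, specified in Step 1 of the proof of Lemma~\ref{lem:apriori}.
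Put
\[
 h=\frac2\alpha,\qquad\he=\frac\epsilon{\alpha^2},\qquad A=2-\delta-\beta,\qquad a=\frac1A+\frac1\beta .
\]
The small parameters are $h$ and $\he$.
The center of $\mathcal U$ is
\[
 x_0=-\frac Ah\,e,\qquad y_0=\Bigl(\frac{\beta+\he}h+\beta\ell\Bigr)e,
\]
with $\ell\in\R$ chosen below.
The features will travel along $\R e$ and pass the origin near the layer $1-\beta$.
We magnify these layers by writing $t=1-\beta+hr$, and consider the profiles
\begin{equation}\label{eq:profile}
 m_\nu(t)=\begin{cases}1&\text{if }t<1-\delta,\\ h\nu(r)/4&\text{if }|r|\le R,\\ h^3&\text{otherwise.}\end{cases}
\end{equation}
Here $R$ is a constant and $\nu$ is a positive function on $[-R,R]$.

We first describe the equation that appears as $(h,\he)\to0$.
For $X\in\R^d$ let
\[
 q(X)=\frac{z(|\tX|^2/4)^2}{|\tX|^4},\qquad k(r)=r\,q(re),\qquad r_*=\sqrt{4-\kappa^2},
\]
where $q(X)=0$ for $|X|\le r_*$.
The function $k$ is odd and Lipschitz, and it vanishes on $[-r_*,r_*]$.
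On $(r_*,\infty)$ it is positive and analytic up to the endpoint, with $k_*:=k'(r_*+)>0$.
It decays at infinity together with its derivatives.
The limiting reduced gradient will be
\begin{equation}\label{eq:g}
 g(s;\nu)=as-\ell+\Lambda\nu(s),\qquad\Lambda\nu(s)=-\int\nu(r)k(r+s)\dd r .
\end{equation}

\begin{lemma}[A degenerate zero]\label{lem:cusp}
There are a Gaussian function $\nu_0>0$ on $\R$ and a number $\ell$ such that $g_0=g(\cdot\,;\nu_0)$ is strictly increasing, $g_0(0)=g_0'(0)=g_0''(0)=0$, and $\|\nu_0\|_{L^1}\max q<a$.
\end{lemma}

\begin{proof}
The maximum of $q(re)$ is attained at some $r>r_*$, where $k(r)\le(r-r_*)\sup k'$.
Hence $\max q<\sup k'$.
Let $\phi$ be a centered Gaussian density.
The function $\phi*k'$ is analytic and tends to $0$ at infinity.
If the variance is small, it attains a maximum $M>\max q$ at some point $r_0$.
Set $\nu_0=(a/M)\phi(\cdot-r_0)$, and choose $\ell$ so that $g_0(0)=0$.
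Then $g_0'(s)=a-(a/M)(\phi*k')(r_0+s)$ is nonnegative, analytic and not identically zero, and it vanishes at $s=0$.
\end{proof}

\begin{lemma}[The linear Volterra equation]\label{lem:linear}
There are an interval $W=[-s_1,s_1]$ with $0<s_1<1/2$ and a bounded linear map $\mathcal T$ from $C^2(W)$ to the continuous functions on $\R$ supported in $[r_*-1,r_*+3]$, such that $\Lambda\mathcal Tf=f$ on $W$ and
\begin{equation}\label{eq:lip}
 \Lip(\mathcal Tf)\le C_{\mathcal T}\bigl(\|f\|_{C^2}+\Lip f''\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For continuous $\varphi$ with this support and $|s|<1/2$,
\begin{equation}\label{eq:volterra}
 (\Lambda\varphi)''(s)=-k_*\varphi(r_*-s)-\int_{r_*-s}^\infty\varphi(r)k''(r+s)\dd r .
\end{equation}
The analytic function $k|_{(r_*,\infty)}$ tends to $0$ at $r_*$, so it is not an exponential.
Hence $k$ and $k'$ are linearly independent on $(r_*+2,r_*+3)$.
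Choose smooth $\chi_1,\chi_2$ supported there such that the vectors $(\Lambda\chi_i(0),(\Lambda\chi_i)'(0))$ form the standard basis of $\R^2$.

For $n\in C(W)$, let $\bar n(r_*-s)=n(s)$, and continue $\bar n$ affinely on each side until it reaches $0$ at $r_*\pm2s_1$.
Put $\varphi=\bar n+c_1\chi_1+c_2\chi_2$.
In the coordinates $(f(0),f'(0),f'')$ on $C^2(W)$,
\[
 \Lambda\varphi=\Bigl(c_1,\ c_2,\ -k_*n+\sum_ic_i(\Lambda\chi_i)''\Bigr)+O(s_1\|n\|_\infty).
\]
The main term is a triangular isomorphism whose inverse is bounded independently of $s_1$.
So $(c_1,c_2,n)\mapsto\Lambda\varphi$ is invertible for small $s_1$, and this defines $\mathcal T$.
The integral in \eqref{eq:volterra} has Lipschitz constant at most $C\|\varphi\|_\infty$, which gives \eqref{eq:lip}.
\end{proof}

Let $\M$ be the set of measurable $\nu$ on $[-R,R]$, extended by zero, such that $|\nu-\nu_0|\le2\delta_1$ on
\[
 [-r_*-3,-r_*-2]\cup[r_*-1,r_*+3]
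\]
and $\nu=\nu_0$ on the rest of $[-R,R]$.
Let $\nu_R\in\M$ be the restriction of $\nu_0$.
We fix $\delta_1$ small, put $\delta_2=\delta_1/(3\|\mathcal T\|)$, and then fix $R\ge r_*+4$ large.
These choices are made so that $\|g(\cdot\,;\nu_R)-g_0\|_{C^2(W)}\le\delta_2$, every $\nu\in\M$ is positive on $[-R,R]$, and
\begin{equation}\label{eq:M}
 \sup_{\nu\in\M}\|\nu\|_{L^1}\max q<a,\qquad
 \sup_{\nu\in\M}\sup_{s\in\R}|g(s;\nu)-g_0(s)|\le\tfrac12\min_\pm|g_0(\pm s_1/2)| .
\end{equation}
None of these choices depends on $\alpha$, $\epsilon$, $N$ or $\mu_0$.

\subsection{Localization of all solutions for one sample}

Let $\mu_0=\delta_{(x_0,y_0)}$.
By \eqref{eq:z}, the equation in \eqref{eq:bvp} becomes
\begin{equation}\label{eq:point}
 \partial_rX=2p\,(1+m\tanh^2z),\qquad\partial_rp=-2m\,z^2X/|\tX|^4,\qquad z=z(Q).
\end{equation}
Let $X^{\mathrm{ref}}$ be the path that starts at $x_0$ and has velocity $\partial_tX^{\mathrm{ref}}=(1+\mathbf 1_{t<1-\delta})e/h$.
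It equals $re$ for $t\ge1-\delta$.
We use the unknowns $(S,\pi)$ defined by
\[
 X=X^{\mathrm{ref}}+S,\qquad p=\tfrac12(e+h\pi).
\]
The defects in the two boundary conditions are
\begin{equation}\label{eq:defects}
 \Psi_-=X_0-x,\qquad\Psi_+=X_1+\frac\epsilon\alpha p_1-y,\qquad\text{and we set}\qquad\Psi=\frac{\Psi_-}A+\frac{\Psi_+}\beta .
\end{equation}
For our sample, $\Psi_-=S|_{t=0}$ and $\Psi_+=(S+\he\pi)|_{t=1}-\beta\ell e$.
Below, $o(1)$ refers to $(h,\he)\to0$ and is uniform in $\nu\in\M$.

\begin{lemma}[A priori localization]\label{lem:apriori}
For $\nu\in\M$, every solution of \eqref{eq:bvp} with $m=m_\nu$ satisfies $(S,\pi)|_{r=0}=\zeta_0(s;\nu)+o(1)$ for some $|s|<s_1/2$, where
\[
 \zeta_0(s;\nu)=\Bigl(se,\ \frac sA\,e-\int_{-R}^0\nu(r)k(r+s)\dd r\;e\Bigr).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (size of the costate).}
This step uses only $0\le m\le1$.
The costate never vanishes, since otherwise $p\equiv0$ and $x_0=y_0$.
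From \eqref{eq:z} and $z\sech^2z\le\tanh z$ we get $z^2\le Q\tanh^2z$.
Hence $\Pi=p\cdot X$ satisfies
\begin{equation}\label{eq:virial}
 \partial_r\Pi\ge2|p|^2 .
\end{equation}
Where $Q\le1$ the costate is constant.
Where $Q>1$,
\[
 \partial_r\log|p|^2=-\frac{4\Pi}{|\tX|^2}\,\frac{mz^2}Q,\qquad
 \partial_r\log Q=\frac{4\Pi}{|\tX|^2}\Bigl(1+m\tanh^2z-\frac{mz^2}Q\Bigr),
\]
and the last bracket is at least $1$.
By \eqref{eq:virial}, $\Pi$ changes sign at most once.
So the total variation of $\log|p|^2$ is at most $2\int_1^\infty z(Q)^2Q^{-2}\dd Q<\infty$.
Thus $|p|$ is everywhere comparable to $P=|p_1|$, with universal constants.

For small $h$ and $\he$ we have $1/h\le|x_0|\le2/h$ and $0\le y_0\cdot e\le2\beta/h$.
The terminal condition gives $\Pi|_{t=1}\le P|y_0|$.
Integrating \eqref{eq:virial} over the whole depth, whose length in $r$ is $1/h$, yields $P^2/h\le CP/h$.
On the other hand, $1/h\le|y_0-x_0|\le CP/h$ by \eqref{eq:point} and the terminal condition.
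Therefore $c_0\le|p|\le C_0$ with universal constants.
For $t\le1-\delta$, \eqref{eq:virial} now gives $\Pi\le(2C_0\beta-2c_0^2\delta)/h$.
We fix $\beta=\delta\min\{1/2,\,c_0^2/(2C_0)\}$ and obtain
\[
 |X|\ge\frac{c_0^2\delta}{C_0h}\qquad(t\le1-\delta).
\]

\textbf{Step 2 (the limit problem).}
For $t<1-\delta$ we have $z^2/|\tX|^3=O(h^3\log^2h)$ and $\sech^2z=z/(Q\tanh z)=O(h^2|\log h|)$.
In the other layers with $|r|>R$ we have $m=h^3$, and $z^2|X|/|\tX|^4$ is bounded.
Consequently
\begin{equation}\label{eq:outer}
 \partial_tS=(1+\mathbf 1_{t<1-\delta})\pi+O(h\log^2h),\qquad\partial_t\pi=O(h\log^2h)\qquad(|r|>R),
\end{equation}
while
\begin{equation}\label{eq:inner}
 \partial_rS=h\pi+\tfrac h2\nu\,p\tanh^2z,\qquad\partial_r\pi=-\nu\,z^2X/|\tX|^4\qquad(|r|\le R).
\end{equation}
So $\pi$ has bounded oscillation on $I$, and $\Psi_-=0$ gives $S|_{t=1}=(A+\beta)\pi|_{t=1}+O(1)$.
Then $\Psi_+=0$ shows that $\pi$ and $S$ are bounded.
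In terms of the values at $r=\mp R$, \eqref{eq:outer} gives
\begin{equation}\label{eq:bc}
 \Psi_-=S(-R)-A\pi(-R)+o(1),\qquad\Psi_+=S(R)+\beta\pi(R)-\beta\ell e+o(1).
\end{equation}
By \eqref{eq:inner}, $S$ equals a constant vector $S_0$ up to $o(1)$ on $[-R,R]$.
Hence
\begin{equation}\label{eq:limitPsi}
 \Psi=aS_0-\ell e-\int\nu(r)\,q(re+S_0)\,(re+S_0)\dd r+o(1).
\end{equation}
Now use $\Psi=0$.
The component orthogonal to $e$ and the first inequality in \eqref{eq:M} give $S_0=se+o(1)$ with $s\in\R$.
The component along $e$ gives $g(s;\nu)=o(1)$.
Since $g_0$ is increasing, the second inequality in \eqref{eq:M} forces $|s|<s_1/2$.
The value of $\pi$ at $r=0$ follows from \eqref{eq:inner} and \eqref{eq:bc}.
\end{proof}

\subsection{The reduced gradient}

Let $\M_c$ consist of the elements of $\M$ that are continuous on $[-R,R]$, with the supremum norm.
Fix a smooth $\chi_+\ge0$ supported in $(r_*+2,r_*+3)$ with maximum $1$, and set $\chi_-(r)=\chi_+(-r)$.
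We observe a network through
\[
 \Obs=\beta\bigl(\ell-e\cdot\E\pi|_{t=1}\bigr),
\]
which is an affine function of the mean prediction $\E X_1$.

\begin{proposition}[Reduction]\label{prop:reduce}
Let $\vartheta>0$.
If $h$ and $\he$ are small enough, $E$ is then large enough, and $\rho$ is then small enough, the following holds for every $\mu_0$ supported in $\mathcal U$.
There is a continuous map $\M_c\ni\nu\mapsto G(\cdot\,;\nu)\in C^2(W)$ with these properties.
\begin{enumerate}
\item The states of critical points with width profile $m_\nu$ and $J\le E$ are parametrized continuously and bijectively by the zeros $s\in W$ of $G(\cdot\,;\nu)$. They satisfy $|\Obs-s|\le\vartheta$.
\item The remainder $\mathcal R=G-g$ satisfies $\|\mathcal R(\cdot\,;\nu)\|_{C^2(W)}\le\vartheta$ and
\[
 \mathcal R''(s;\nu)=H_0(s;\nu)+H_1(s;\nu)\,\nu(r_*-s),\qquad|H_1|\le\vartheta,
\]
where $H_0$ and $H_1$ are Lipschitz in $s$, uniformly in $\nu\in\M_c$.
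\item If $\nu-\nu'\in\operatorname{span}\{\chi_+,\chi_-\}$, then $|\mathcal R(s;\nu)-\mathcal R(s;\nu')|\le\vartheta\|\nu-\nu'\|_\infty$ on $W$.
\end{enumerate}
\end{proposition}

\begin{proof}
We shoot in both directions from $\zeta=(S,\pi)|_{r=0}$, taken near the curve $\zeta_0(W;\nu)$.
Steps 1--3 treat the single sample $(x_0,y_0)$.

\textbf{Step 1 (the layers with $|r|>R$).}
Start from values at $r=\pm R$ with $|S|\le1$ and $\pi$ bounded, and integrate outwards.
For small $h$, the solution satisfies $|X|\ge r_*+1$, and $|X|\ge c/h$ when $t<1-\delta$.
Thus $Q$ stays away from $1$.
The derivatives of $z$ in $\log Q$, and those of $\log Q$ in $(S,\pi)$, are bounded there.
So the error terms in \eqref{eq:outer} obey the same bounds after any fixed number of derivatives in $(S,\pi)$.
It follows that $\Psi_\pm$ are smooth functions of the values at $r=\pm R$, independent of $\nu$, and that \eqref{eq:bc} holds in $C^4$.

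\textbf{Step 2 (crossing the bifurcation).}
Keeping the notation of \eqref{eq:bvp} in the new variables, we write \eqref{eq:inner} as
\[
 \partial_rZ=F_0(Z)+\nu(r)\lambda_+(Z)F_1(Z),\qquad Z=(X,\pi).
\]
Here $F_0$, $F_1$ and $\lambda$ depend smoothly on $h$ up to $h=0$, where $F_0=(e,0)$ and $\lambda=|\tX|^2/4-1$.
At $r=0$ we have $\lambda<0$.
The solution therefore follows the flow $\Phi^0_r$ of $F_0$ until it crosses $\{\lambda=0\}$ transversally, at times $r_-(\zeta)<0<r_+(\zeta)$.
These times are smooth in $\zeta$ and \emph{do not depend on $\nu$}.
Beyond them $\lambda$ increases outwards, so the solution follows the flow $\Phi^\nu_{r,r'}$ of the field $F_0+\nu(r)\lambda F_1$, which is smooth in $Z$.

The value at $r=R$ is $T_+(\zeta)=\Gamma(r_+(\zeta),\zeta)$, where $\Gamma(r,\zeta)=\Phi^\nu_{R,r}(\Phi^0_r\zeta)$.
We have
\[
 \partial_r\Gamma(r,\zeta)=-\nu(r)\,\lambda(\Phi^0_r\zeta)\,\bigl(D\Phi^\nu_{R,r}F_1\bigr)(\Phi^0_r\zeta),
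\]
which vanishes at $r=r_+(\zeta)$.
Hence $DT_+=D_\zeta\Gamma$, and $T_+$ is of class $C^2$ with
\begin{equation}\label{eq:D2T}
 D^2T_+=D^2_\zeta\Gamma-\nu(r_+)\,\bigl(D\Phi^\nu_{R,r}F_1\bigr)\,D_\zeta(\lambda\circ\Phi^0_r)\otimes Dr_+\qquad\text{at }r=r_+(\zeta).
\end{equation}
Consider $T_+$, $DT_+$, the first term in \eqref{eq:D2T}, and the coefficient of $\nu(r_+)$.
They are built from variational equations in which $\nu$ is never differentiated.
By Gronwall's inequality they are Lipschitz in $\zeta$, continuous in $\nu$, and converge uniformly as $h\to0$.
All the bounds depend on $\nu$ only through $\|\nu\|_\infty$.

The same holds for the value $T_-$ at $r=-R$.
In that case $\nu(r_-)=\nu_0(r_-)$ is smooth in $\zeta$, so the whole of $D^2T_-$ has these properties.

\textbf{Step 3 (Lyapunov--Schmidt reduction).}
We use the bifurcation layer as a coordinate by setting $s(\zeta)=r_*-r_+(\zeta)$.
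Let $\Psi_\perp$ be the component of $\Psi$ orthogonal to $e$, and let $\mathcal P(\zeta)=(s(\zeta),\Psi_\perp,\Psi_-)$.
At $h=\he=0$, formulas \eqref{eq:bc} and \eqref{eq:limitPsi} hold without error, and they give
\[
 \mathcal P(\zeta_0(s;\nu))=(s,0,0),\qquad e\cdot\Psi(\zeta_0(s;\nu))=g(s;\nu).
\]
At this point $D\mathcal P$ is triangular in the variables $(e\cdot S,S_\perp,\pi)$, with diagonal entries
\[
 1,\qquad a-\int\nu(r)q((r+s)e)\dd r,\qquad-A .
\]
It is uniformly invertible by \eqref{eq:M}.
For small $h$ and $\he$, the inverse function theorem therefore gives a unique solution $\zeta(s;\nu)$ of $\mathcal P=(s,0,0)$ in a neighborhood of $\zeta_0(s;\nu)$ of fixed size, and $\zeta-\zeta_0=o(1)$.
Define $G(s;\nu)=e\cdot\Psi(\zeta(s;\nu))$.

The zeros of $G$ give solutions of \eqref{eq:bvp}, and by Lemma~\ref{lem:apriori} they give all of them.
The condition $\Psi_+=0$ yields $\Obs=s+o(1)$.
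This proves (1).
Next,
\[
 G''=e\cdot\bigl(D^2\Psi-D\Psi\,(D\mathcal P)^{-1}D^2\mathcal P\bigr)[\zeta',\zeta'],\qquad r_+(\zeta(s;\nu))=r_*-s .
\]
By \eqref{eq:D2T}, $G''$ is thus an affine function of $\nu(r_*-s)$.
Its two coefficients are uniformly Lipschitz in $s$.
Together with $G$ and $G'$, they converge uniformly to their values at $h=\he=0$, where $G=g$.
Subtraction gives (2).
Finally, $\chi_\pm$ are supported away from the crossings.
So $G$ is smooth in their two amplitudes, and its derivatives in these amplitudes converge uniformly to those of $g$.
This gives (3).

\textbf{Step 4 (general data).}
Fix $h$ and $\he$, and let the state take values in $\Bsp$.
By Lemma~\ref{lem:neuron}, the vector fields have bounded derivatives near the compact set of constant states visited above.
Hence Step 2 applies in $\Bsp$, and the outer layers contribute smooth maps.
The data enter only as additive parameters in \eqref{eq:defects}.
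We now define
\[
 \Psi_\perp=\Psi-(e\cdot\E\Psi)e,\qquad G=e\cdot\E\Psi .
\]

We check that $D\mathcal P$ is still invertible at the points $\zeta(s;\nu)$ of Step 3.
It maps constants isomorphically onto constants, by Step 3.
Variations of $\E p$ and of $\xi^*(Z)$ contribute only constant terms to the linearized equation.
Modulo constants, that equation therefore has the pointwise triangular form
\[
 \partial_t\dot X=M_t\dot X,\qquad\partial_t\dot p=-M_t^\top\dot p+M'_t\dot X,
\]
with bounded deterministic matrices $M_t$ and $M_t'$.
Prescribing $\dot X_0$ and $\dot X_1+(\epsilon/\alpha)\dot p_1$ determines $\dot X$ forwards and then $\dot p$ backwards.
So $D\mathcal P$ is also invertible modulo constants, uniformly in $(s,\nu)$.

The inverse function theorem now defines $\zeta(s;\nu)$ and $G$ for small $\rho$.
All the quantities in Step 3 converge uniformly to their one-sample values as $\rho\to0$.
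Thus (2), (3) and the bound on $\Obs$ persist, if Step 3 is applied with $\vartheta/2$.
The states so obtained are uniformly bounded, so the corresponding critical points have $J\le E$ if $E$ is large.

It remains to see that there are no other critical points with profile $m_\nu$ and $J\le E$.
Suppose that there are such states $Z^n$, with $\rho_n\to0$ and $\nu_n\in\M_c$.
By Lemma~\ref{lem:wp}(3), $Z^n-\E Z^n=O(\rho_n)$, so $\E Z^n$ solves the one-sample problem up to $O(\rho_n)$.
Along a subsequence, $\nu_n$ converges weakly-$*$ to some $\nu\in\M$, and $\E Z^n$ converges uniformly to a one-sample solution for $\nu$.
By Lemma~\ref{lem:apriori}, $\E Z^n|_{r=0}$ eventually lies in the uniqueness neighborhood of Step 3.
It is then within $O(\rho_n)$ of the one-sample curve $\zeta(W;\nu_n)$.
Hence $Z^n|_{r=0}$ lies in the uniqueness neighborhood of the present step, a contradiction.
\end{proof}

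\section{The Volterra equation and nonconvergence}\label{sec:volterra}

Since $g_0(s)=O(s^3)$, cutting $g_0$ off near $0$ changes it arbitrarily little in $C^2$.
So there are $s_0\in(0,s_1/2)$ and $\gamma_0\in C^\infty(W)$ with
\begin{equation}\label{eq:flat}
 \|\gamma_0-g_0\|_{C^2(W)}\le\frac{\delta_2}2,\qquad\gamma_0=0\ \text{ on }[-s_0,s_0],\qquad s\gamma_0(s)>0\ \text{ for }|s|>s_0 .
\end{equation}
By the sign of $k$, there are constants $c_\chi,C_\chi>0$ such that $c_\chi\le\mp\Lambda\chi_\pm\le C_\chi$ on $W$.
We apply Proposition~\ref{prop:reduce} with
\[
 \vartheta=\min\Bigl\{\delta_2,\ \frac1{2C_{\mathcal T}},\ \frac{c_\chi}2,\ \frac{s_0}2\Bigr\}.
\]
This determines $\alpha_0$ and $\epsilon_0$; we also take $\alpha_0$ so large that $m_\nu\le1$.
We choose $E$ larger than the objective of every initial datum \eqref{eq:init}, and then $\rho$ small enough for Sections~\ref{sec:limit} and~\ref{sec:reduce}.
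Fix any $\mu_0$ supported in $\mathcal U$.

\subsection{Prescribing the reduced gradient}

\begin{theorem}[Realization of reduced gradients]\label{thm:realize}
For every $\gamma\in C^\infty(W)$ with $\|\gamma-g_0\|_{C^2(W)}\le\delta_2$, there is a Lipschitz $\nu\in\M_c$ with $\|\nu-\nu_R\|_\infty\le\delta_1$ such that $G(\cdot\,;\nu)=\gamma$ on $W$.
\end{theorem}

\begin{proof}
We have $G(\cdot\,;\nu_R+\varphi)=g(\cdot\,;\nu_R)+\Lambda\varphi+\mathcal R(\cdot\,;\nu_R+\varphi)$.
It therefore suffices to find a fixed point of
\[
 \mathcal F(\varphi)=\mathcal T\bigl(\gamma-g(\cdot\,;\nu_R)-\mathcal R(\cdot\,;\nu_R+\varphi)\bigr)
\]
among the continuous $\varphi$ supported in $[r_*-1,r_*+3]$ with $\|\varphi\|_\infty\le\delta_1$.
The argument of $\mathcal T$ has norm at most $3\delta_2$, so $\mathcal F$ maps this set continuously into itself.
By \eqref{eq:lip} and Proposition~\ref{prop:reduce}(2), there is a constant $C$, independent of $\varphi$, such that
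\[
 \Lip\mathcal F(\varphi)\le C+C_{\mathcal T}\vartheta\Lip\varphi\le C+\tfrac12\Lip\varphi .
\]
So $\mathcal F$ preserves the compact convex subset $\{\Lip\varphi\le2C\}$, and Schauder's theorem gives a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
After an affine change we may assume $K\subset[-s_0,s_0]$.
Take a smooth function $\phi$ with zero set $K$ that is negative to the left of $\min K$ and positive to the right of $\max K$.
For small $c>0$, the function $\gamma=\gamma_0+c\phi$ satisfies the hypothesis of Theorem~\ref{thm:realize}, and its zero set is $K$ by \eqref{eq:flat}.
Let $\nu$ realize $\gamma$, and set $m=m_\nu$.
By Proposition~\ref{prop:reduce}(1), the states of the critical points in question are a continuous injective image of $K$.
The prediction $X_1$ determines $p_1$, and hence the whole state by uniqueness for the equation in \eqref{eq:bvp}.
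So $s\mapsto X_1$ is continuous and injective on the compact set $K$.
\end{proof}

\subsection{Long-time oscillation}\label{sec:nonconv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (alternating tilts).}
Let $\nu$ realize $\gamma_0$ as in Theorem~\ref{thm:realize}.
Write $\chi^{(i)}=\chi_+$ for even $i$ and $\chi^{(i)}=\chi_-$ for odd $i$.
For small $\varsigma>0$ and $j\ge0$, put
\[
 \nu^{(j)}=\nu-\sum_{i>j}\varsigma^i\chi^{(i)}\in\M_c,\qquad m_j=m_{\nu^{(j)}} .
\]
The profiles $m_j$ are positive and increase with $j$.
By Proposition~\ref{prop:reduce}(3) and $\vartheta\le c_\chi/2$, on $W$ we have
\[
 (-1)^{j+1}\bigl(G(s;\nu^{(j)})-\gamma_0(s)\bigr)\ge\varsigma^{j+1}\Bigl(c_\chi-\frac{C_\chi\varsigma+\vartheta}{1-\varsigma}\Bigr)>0
\]
if $\varsigma$ is small.
By \eqref{eq:flat}, every zero of $G(\cdot\,;\nu^{(j)})$ therefore satisfies $(-1)^js>s_0$.
Propositions~\ref{prop:limit} and~\ref{prop:reduce}(1) now give the following statement.
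\begin{equation}\label{eq:side}
 \begin{gathered}
 \text{If $\{\psi(t,\cdot)>0\}$ has measure $m_j(t)$ for a.e.\ $t$ and the predictions converge,}\\
 \text{then }\ (-1)^j\lim_{\tau\to\infty}\Obs(\tau)>s_0/2 .
 \end{gathered}
\end{equation}

\textbf{Step 2 (successive release).}
Let $V_j$ be the interior of $\{(t,\omega):\omega\le m_j(t)\}$ relative to $I^2$.
These sets increase with $j$ and contain $[0,1-\delta)\times I$.
Since $m_j$ is piecewise continuous, the slice of $V_j$ at $t$ has measure $m_j(t)$ for all but finitely many $t$.
Choose $\psi_j\in C^\infty(I^2;[0,1])$ as follows.
The function $\psi_0$ is positive exactly on $V_0$ and equals $1$ for $t\le1-2\delta$.
For $j\ge1$, the function $\psi_j$ is positive exactly on $V_j\cap\{t>1-2\delta\}$.
For any positive numbers $a_i\le2^{-i}$, the partial sum
\[
 \psi^{(j)}=\psi_0+\sum_{i=1}^ja_i\psi_i
\]
is positive exactly on $V_j$ and satisfies assertion (1) of the theorem.

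We choose the $a_i$ inductively.
Suppose that $\psi^{(j)}$ has been fixed.
If its predictions do not converge, we take $\psi=\psi^{(j)}$ and stop.
Otherwise \eqref{eq:side} gives a time $\tau_j\ge j$ at which its trajectory satisfies $(-1)^j\Obs(\tau_j)>s_0/2$.
By Lemma~\ref{lem:wp}(2), there is $b_j>0$ such that this inequality also holds for every initial datum with $\|\psi-\psi^{(j)}\|_\infty\le b_j$.
Choose $a_{j+1}>0$ with
\[
 a_{j+1}\bigl(1+\|\psi_{j+1}\|_{C^{j+1}}\bigr)\le2^{-j-1}\min\{1,b_0,\dots,b_j\}.
\]
If the induction never stops, the partial sums converge in $C^\infty$ to a function $\psi$ with values in $[0,2]$, and $\|\psi-\psi^{(j)}\|_\infty\le b_j$ for every $j$.
Its trajectory satisfies $(-1)^j\Obs(\tau_j)>s_0/2$ for all $j$, so its predictions do not converge.

In both cases assertion (1) holds by construction, and assertion (2) is Lemma~\ref{lem:wp}(1).
Finally, $\eta\mapsto X_1$ is continuous on $L^2(I;\mathcal P_2(\R^{3d+1}))$, by Gronwall's inequality and the bounds $|D_xv|\le\alpha|\theta|^2$ and $|D_\theta v|\le C(1+|\theta|)(1+|x|)$.
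Hence $\eta(\tau)$ does not converge.
\end{proof}

\section{Scope and limitations}\label{sec:scope}

\paragraph{\emph{The initial law.}}
The function $\psi$ depends on the data, and in the last layers the initial law has an atom at $\xi=0$.
Deleting these neurons, while keeping their output biases, does not change the dynamics.
The example can thus be read as a ResNet whose last layers are narrower.
For Gaussian $N$, the remaining neurons of almost every layer then have an everywhere positive density.
We do not claim that nonconvergence is typical among initial laws.
Whether training converges when every layer is exactly Gaussian and has the same width is not decided here.

\paragraph{\emph{The data.}}
The ball $\mathcal U$ is small and depends on $\alpha$ and $\epsilon$.
Within it the distribution is arbitrary, so population risks and all of their empirical samples are covered.
The gradient of the squared loss depends on $y$ only through $\E[y\mid x]$.
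It therefore suffices that $(x,\E[y\mid x])$ be supported in $\mathcal U$, and bounded centered label noise of any size is allowed.

\paragraph{\emph{The block.}}
With an inner bias we need $\alpha\ge\alpha_0$, and we do not know whether this restriction is necessary.
Since $D_\theta^2v$ grows with $u$, the standard block does not satisfy the global derivative bounds assumed in \cite{Isobe}.
This growth plays no part in the phenomenon: for bounded $N$, all parameters stay in a fixed compact set throughout training.

\appendix
\section{Well-posedness of the flow}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:wp}]
We have $|v|\le2\alpha|\theta|$ and $|D_xv|\le\alpha|\theta|^2$.
By Gronwall's inequality, a bound on $\iint|\theta|^2\dd\eta_t\dd t$ therefore bounds $X$, and then $p$.

Conversely, let a bounded continuous path $Z$ be given.
Then \eqref{eq:flow} reads
\[
 \partial_\tau(u,c)=-\epsilon(u,c)+O(1),\qquad\partial_\tau\tw=-\epsilon\tw+O(|u|),
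\]
so $|\Theta|+|\partial_\tau\Theta|\le C(1+|N|)$ uniformly in time.
In this region $\nabla_\theta U$ has Lipschitz constant $C(1+|N|)$ in $\theta$ and $C(1+|N|)^2$ in $Z$.
For two paths and two initial data, and for $\tau\le T$, we obtain
\begin{equation}\label{eq:A1}
 |\Theta_t(\tau)-\Theta'_t(\tau)|\le C(1+|N|)^2e^{CT(1+|N|)}\Bigl(\|\psi-\psi'\|_\infty+\int_0^\tau\sup_t\|Z_t-Z'_t\|\dd\tau'\Bigr).
\end{equation}
For bounded states, $F_\xi$ has Lipschitz constant $C(1+|N|)^2$ in $\xi$ and $C(1+|N|)^3$ in $Z$.
Applying Gronwall's inequality forwards for $X$ and then backwards for $p$, we find that the states generated by $\Theta$ and $\Theta'$ satisfy
\begin{equation}\label{eq:A2}
 \sup_t\|Z_t^{\Theta}-Z_t^{\Theta'}\|\le C\int_0^1\!\!\int(1+|N|)^2|\Theta_t-\Theta'_t|\dd\mathbb P\dd t .
\end{equation}
By Assumption~\ref{ass}, we may insert \eqref{eq:A1} into \eqref{eq:A2}.
For short times, the map $Z\mapsto\Theta\mapsto Z^\Theta$ is then a contraction on a large ball.
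This gives local existence and uniqueness.

The chain rule and the adjoint equation give \eqref{eq:energy}, and hence $\frac\epsilon2\iint|\theta|^2\dd\eta_t(\tau)\dd t\le J(\eta(0))$.
So $Z$ is bounded uniformly in $\tau$, the solution is global, and the bound on $\Theta$ holds for all times.
The state is Lipschitz in $\tau$ by \eqref{eq:A2}.
It is Lipschitz in $(t,x,y)$ because the third moments of $\eta_t(\tau)$ are uniformly bounded.
This proves (1), and (2) follows from \eqref{eq:A1}, \eqref{eq:A2} and Gronwall's inequality.

At a critical point with $J\le E$, the state is bounded by the first paragraph.
The equation $\nabla_\theta U=0$ gives $|u|,|c|\le\|p\|$ and $|\tw|\le\|p\|^2\|\tX\|$, so the state is again Lipschitz in $(x,y)$.
Since the data lie in a ball of radius $\rho$, assertion (3) follows.
\end{proof}

\end{document}
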